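\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,enumerate}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\xF}{\mathcal{F}}
\newcommand{\xFb}{\mathcal{F}_{\m{b}}}
\newcommand{\xFs}{\mathcal{F}_{\m{s}}}
\newcommand{\xT}{\mathcal{T}}
\newcommand{\xR}{\mathcal{R}}
\newcommand{\nf}{{\downarrow}}
\newcommand{\lnf}{{\updownarrow}}
\newcommand{\ar}{\m{ar}}
\newcommand{\lev}{\m{lev}}
\newcommand{\rl}[1]{\ensuremath{\langle #1 \rangle}}
\newcommand{\geqdot}{\mathrel{\underline{\gtrdot}}}
\newcommand{\weak}{\twoheadrightarrow}
\newcommand{\step}{\rightharpoonup}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\lo}[1]{\lfloor #1 \rfloor}
\newcommand{\up}[1]{\lceil #1 \rceil}

\begin{document}

\title{A Computability Path Order for Versatile Terms in
Beta-Eta-Normal Higher-Order Rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}
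\titlerunning{A Computability Path Order for Versatile Terms}
\institute{}
\maketitle

\begin{abstract}
The path order NCPO of Niederhauser and Middeldorp cannot take apart
versatile terms, whose shape may change under substitution. We define
an order VCPO which compares arguments of free variables and
instantiates bound variables. It has two variants, and we prove that
each yields a $\beta\eta$-normal higher-order reduction order. The
first contains NCPO. The second omits one case of one rule of NCPO, and
contains NCPO whenever the small symbols have base result types. In
exchange, it decomposes all abstractions without a nonversatility test,
compares arguments of every type below free variables, and also proves
termination in Nipkow's sense. We show that the omission is necessary.
Both variants orient systems which the transitive closure of NCPO cannot
orient with any parameters. For finite signatures and polynomial-time
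type orders, the second variant is decidable in polynomial space,
whereas deciding NCPO is not elementary.
\end{abstract}

\section{Introduction}

Rewriting on simply typed lambda terms can be set up in two ways. In
\emph{plain} rewriting, rules are matched syntactically and $\beta$ is
one more rule. In \emph{normal} rewriting, terms are kept in normal form
and rules are matched modulo $\beta\eta$. The second kind includes
Nipkow's higher-order rewrite systems (HRSs) on $\eta$-long forms
\cite{MN98} and the version on $\beta\eta$-normal forms studied in
\cite{NM25}. This paper is about path orders for normal rewriting where
left-hand sides need not be patterns.

Van de Pol \cite{vdP96} proves termination of such systems by
interpreting terms as monotone functionals. On the syntactic side,
Jouannaud and Rubio \cite{JR15} adapted the higher-order recursive path
order to normal rewriting and combined the result, NHORPO, with a
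transformation called neutralization. Niederhauser and Middeldorp
\cite{NM25} adapted the computability path order CPO \cite{BJR15} in the
same way. Their main theorem states that the resulting order NCPO,
paired with CPO, is a $\beta\eta$-normal higher-order reduction order.
They have also given a version for $\eta$-long forms \cite{NM25b}.
NHORPO and NCPO inherit well-foundedness from the plain order. For this
reason they decompose only \emph{nonversatile} terms, whose top
constructor survives substitution and normalization. Applied free
variables and potential $\eta$-redexes can only be copied.

Our aim is to remove this restriction. We define the \emph{versatile
computability path order} (VCPO) in two variants, N and S, and prove the
main theorem of \cite{NM25} for both (Theorem~\ref{thm:order}). As
usual, equivalent symbols with lexicographic status must have bounded
arities.
\begin{itemize}
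\item
Variant N contains NCPO for all parameters. It also compares arguments
of base type below free variables and instantiates bound variables of
versatile abstractions. It retains the nonversatility test in the rules
which have an abstraction on the left.
\item
Variant S has no such test, and compares arguments of all types. It does
not let an abstraction dominate a small symbol of the \emph{same} type
merely by virtue of being an abstraction. This is no restriction if
small symbols have base result types, and then variant S contains
variant N. The same comparisons also prove termination and relative
termination in Nipkow's sense (Theorem~\ref{thm:long}).
\end{itemize}
The two variants cannot be united in general
(Example~\ref{exa:limits}). Neither needs the typing conditions which
CPO and NCPO impose on small symbols. Both orient the rules for
surjective disjoint unions, which are out of reach for NCPO
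(Theorem~\ref{thm:compare}). The following example shows why we cannot
simply rely on CPO again.

\begin{example}
\label{exa:challenge}
Consider the rule $\m{f}(H\,(\lambda x.\m{c}(F x))) \to H F$ over one
base type. Substituting $\lambda y.\m{d}$ for $H$ deletes its argument,
and substituting $\lambda y.y\,(y\,\m{d})$ applies it twice. So
$H\,(\lambda x.\m{c}(F x))$ can be at most weakly greater than $H F$, and
the comparison of $\lambda x.\m{c}(F x)$ with $F$ has to survive
application followed by normalization. Comparisons in CPO need not
survive this. CPO places $\lambda x.\m{d}$ above a small constant
$\m{e}$ of the same type, but not $\m{d}$ above $\m{e}\,y$.
\end{example}

We therefore prove well-foundedness directly, with a computability
closure on $\beta\eta$-equivalence classes which comes with a weak
relation that is preserved by all contexts. Several ingredients have
predecessors. The closure is modeled on Blanqui's recursive
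computability ordering \cite{B06}, and the treatment of positive types
by fixed points follows \cite{B06,BJR15}. Combining a weak and a strict
relation is central in \cite{vdP96}. Weak comparisons below
meta-variables occur in Kop's StarHorpo \cite{K12}, where instantiation
is not followed by full normalization, and restricted ones below applied
variables occur in orders for superposition \cite{BBH25}. Applying
functional arguments to auxiliary terms is the idea behind
neutralization \cite{JR15} and the selection rule of \cite{K12}.

Sections~\ref{sec:prelim} and~\ref{sec:ingredients} fix the setting and
the parameters. Section~\ref{sec:order} defines VCPO and
Section~\ref{sec:proof} proves it correct. Section~\ref{sec:compare}
compares its power and complexity with those of NCPO, and
Section~\ref{sec:conclusion} concludes. Three longer inductions are
carried out in the appendix.

\section{Preliminaries}
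\label{sec:prelim}

We use the setting of \cite{NM25}. Types $T,U,V$ are built from base
types $a,b$ with $\to$. A symbol $f \in \xF$ of type
$T_1 \to \cdots \to T_n \to a$ has an arity $\ar(f) \leq n$. Terms are
well-typed expressions $x$, $f(t_1,\dots,t_{\ar(f)})$, $uv$ and
$\lambda x.u$, taken modulo renaming of bound variables. We write
$\tau(t)$ for the type of $t$ and $t\nf$ for its $\beta\eta$-normal
form. \emph{Normal} always means $\beta\eta$-normal. The type of
$f(\bar t)$ is the \emph{result type} of $f$. Terms
$f(\bar t)\,u_1 \cdots u_k$ with $k \geq 0$ are \emph{symbol-headed}.
Substitution avoids capture, whereas filling the hole of a context does
not. A hole has a fixed type. A relation $R$ is \emph{monotone} if
$s \mathrel{R} t$ and $\tau(s) = \tau(t)$ imply
$C[s] \mathrel{R} C[t]$.

\begin{definition}
A rule $\ell \to r$ consists of normal terms of equal type such that
$\ell$ is not headed by a variable and contains all free variables of
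$r$. An HRS is a set of rules. It rewrites a normal term
$C[\ell\sigma\nf]$ to $C[r\sigma\nf]\nf$.
\end{definition}

In \emph{Nipkow's sense} \cite{MN98}, rules have base type, terms are
kept in $\eta$-long $\beta$-normal form $t\lnf$, and
$C[\ell\sigma\lnf]$ rewrites to $C[r\sigma\lnf]$.

\begin{definition}
A pair $(>,\sqsupset)$ is a \emph{$\beta\eta$-normal higher-order
reduction order} if $\sqsupset$ is a well-founded monotone relation on
terms which contains $\to_\beta$ and $\to_\eta$, and $s > t$ implies
$s\sigma\nf \sqsupset^+ t\sigma\nf$ for all normal $s,t$ and all
$\sigma$.
\end{definition}

\begin{theorem}[Theorem 1 in \cite{NM25}]
If $(>,\sqsupset)$ is such a pair and $\ell >^+ r$ for all rules
$\ell \to r$ of an HRS, then the HRS terminates.
\end{theorem}

\section{Ingredients of the Order}
\label{sec:ingredients}

We first say which terms may stand on the left of a strict comparison.

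\begin{definition}
The \emph{nonversatile} terms \cite{JR15,NM25} are the normal terms of
the form $f(\bar t)$, of the form $uv$ with
$(uv)\sigma\nf = (u\sigma\nf)(v\sigma\nf)$ for all $\sigma$, or of the
form $\lambda x.u$ with
$(\lambda x.u)\sigma\nf = \lambda x.(u\sigma\nf)$ for all $\sigma$.
In variant N, a normal term is \emph{rigid} if it is nonversatile. In
variant S, it is \emph{rigid} if it is symbol-headed or an abstraction.
\end{definition}

A normal application is nonversatile exactly if it is symbol-headed,
because a head variable can be replaced by a constant function. So
nonversatile terms are rigid in both variants. The next two definitions
are taken from \cite{BJR15,NM25}.

\begin{definition}
A strict order $\succ_\xT$ on types is \emph{admissible} if
\begin{itemize}
\item
$T \to U \succ_\xT U$ for all $T,U$,
\item
the least transitive relation $\gtrdot$ which contains $\succ_\xT$ and
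all pairs $(T \to U,T)$ is well-founded,
\item
$T \to U \succ_\xT V$ implies that $U \succeq_\xT V$, or that
$V = T \to U'$ with $U \succ_\xT U'$.
\end{itemize}
\end{definition}

We fix such an order and write $\geqdot$ for the reflexive closure of
$\gtrdot$. Note that $T \gtrdot U$ for every proper subexpression $U$ of
$T$.

\begin{definition}
Each $f$ of type $T_1 \to \cdots \to T_n \to a$ has a set of
\emph{accessible} positions $i \leq n$. For these, $a \geqdot b$ holds
for all base types $b$ in $T_i$, and $a$ occurs only positively in
$T_i$. A base type $a$ is \emph{basic} if all types $T \prec_\xT a$ are
basic base types and each such $T_i$ is $a$ or a basic base type.
\end{definition}

\begin{definition}
Let $s,t$ be normal and let $Y$ be a set of variables.
\begin{itemize}
\item
$s \rhd_{\m{b}} t$ if $t$ is a proper subterm of $s$ of basic type, all
subterms of $s$ strictly above $t$ are rigid, and none of them binds a
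free variable of $t$.
\item
$s \rhd_{\m{a}} t$ if $s = f(s_1,\dots,s_k)\,s_{k+1} \cdots s_n$ has base
type and $s_j \unrhd_{\m{a}} t$ for an accessible position $j$ of $f$.
\item
$s \rhd_@^Y t$ if $\tau(s) = \tau(t)$ and $t = u\,x_1 \cdots x_k$ with
$s \rhd_{\m{a}} u$ and $x_1,\dots,x_k \in Y$.
\end{itemize}
\end{definition}

These relations contain their counterparts in \cite{NM25}. For the
correctness proof we bring the three kinds of type conditions under one
notion.

\begin{definition}
The \emph{level} of a base type $a$ is the ordinal $\lev(a) = 0$ if $a$
is basic, and $\lev(a) = \sup\,\{\lev(b)+1 \mid a \gtrdot b\}$ otherwise.
Let $T = T_1 \to \cdots \to T_n \to a$. We put $\lev(T) = \lev(a)$ and
call $T$
\begin{itemize}
\item
\emph{$\alpha$-positive} if $\lev(a) \leq \alpha$ and all $T_i$ are
$\alpha$-negative,
\item
\emph{$\alpha$-negative} if $\lev(a) < \alpha$ and all $T_i$ are
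$\alpha$-positive.
\end{itemize}
We say that $T$ \emph{covers} $U_1 \to \cdots \to U_m \to b$ if
$\lev(a) \geq \lev(b)$ and the multiset of those $U_j$ which are not
$\lev(a)$-negative is contained in the multiset of the $T_i$. The level
of a term is the level of its type.
\end{definition}

Both classes of types grow with $\alpha$, and both contain every type
whose base types have levels below $\alpha$. A base type $a$ covers
exactly the $\lev(a)$-positive types.

\begin{lemma}
\label{lem:covers}
A type $T$ covers $U$ if $U$ is a basic base type or $T \succeq_\xT U$.
If $i$ is an accessible position of a symbol of type
$T_1 \to \cdots \to T_n \to a$, then $a$ covers $T_i$.
\end{lemma}

\begin{proof}
Basic types have level $0$, so every type covers them. For
$T \succ_\xT U$ we use induction on $T$. If $T$ is basic then so is $U$.
If $T$ is another base type, all base types in $U$ have smaller levels.
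If $T = T_1 \to T_2$ then $T_2 \succeq_\xT U$, or $U = T_1 \to U_2$ with
$T_2 \succ_\xT U_2$, and the induction hypothesis applies. Finally let
$i$ be accessible. If $a$ is basic then so is $T_i$. Otherwise $a$
occurs only positively in $T_i$ and all other base types in $T_i$ have
smaller levels, so $T_i$ is $\lev(a)$-positive. \qed
\end{proof}

\section{The Versatile Computability Path Order}
\label{sec:order}

A weak relation $R$ and a strict relation $S$ are extended to lists as
follows. We have $\bar s \mathrel{(R,S)_{\m{lex}}} \bar t$ if
$s_i \mathrel{S} t_i$ for some $i$ and $s_j \mathrel{R} t_j$ for all
$j < i$. We have $\bar s \mathrel{(R,S)_{\m{mul}}} \bar t$ if, up to
permutation, $\bar s = \bar s_1\bar s_2$ and $\bar t = \bar t_1\bar t_2$
where $\bar s_1 \mathrel{R} \bar t_1$ componentwise, $\bar s_2$ is
nonempty, and each member of $\bar t_2$ is $S$-below a member of
$\bar s_2$.

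We fix a preorder $\succsim_\xF$ on $\xF$ with well-founded strict part
$\succ_\xF$ and equivalence $\simeq_\xF$. Each equivalence class has a
status, $\m{lex}$ or $\m{mul}$. In a class with status $\m{lex}$ the
arities must be bounded. This holds for finite signatures and is needed
already for first-order path orders. The signature is split into
\emph{big} symbols $\xFb$ and \emph{small} symbols $\xFs$, where $\xFb$
is upward closed under $\succsim_\xF$.

\begin{definition}
The relations $>^X$, for finite sets $X$ of variables, and $\gtrsim$ are
defined on normal terms by simultaneous induction. We omit $X$ if it is
empty. We write $s >_\tau t$ if $s > t$ and
$\tau(s) \succeq_\xT \tau(t)$, and $s \geq_\tau t$ if $s >_\tau t$ or
$s \gtrsim t$.
\begin{itemize}
\item
The rules for $s >^X t$ are given in Fig.~\ref{fig:vcpo}. They require
that $s$ is rigid. Unless $s = f(\bar t)$ with $f \in \xFb$, they also
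require $X = \varnothing$ and $\tau(s) \succeq_\xT \tau(t)$.
\item
$s \gtrsim t$ if $t$ results from $s$ by replacing zero or more disjoint
subterms $u$ by terms $v$ of the same type with $u > v$.
\end{itemize}
In \emph{variant N}, these terms $u$ and $v$ must have base type and
contain no variable which is bound above them. In \emph{variant S}, rule
\rl{\lambda\xFs} may not be applied to terms of equal type. In either
variant, VCPO is the relation $>_\tau$.
\end{definition}

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{r@{~~}l}
\rl{\xF{\rhd}} &
$f(\bar t) >^X v$ if
$t_i \unrhd_{\m{b}} \cdot \unrhd_{\m{a}} \cdot \geq_\tau v$ for some $i$ \\
\rl{\xF{=}} &
$f(\bar t) >^X g(\bar u)$ if $f \simeq_\xF g$, $f(\bar t) >^X u_j$ for
all $j$, and \\
& \quad $\bar t \mathrel{({\gtrsim},\,
{>_\tau} \cup {\rhd_@^Y \cdot \geq_\tau})_{\m{stat}(f)}} \bar u$ \\
\rl{\xF{\succ}} &
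$f(\bar t) >^X g(\bar u)$ if $f \succ_\xF g$ and $f(\bar t) >^X u_j$ for
all $j$ \\
\rl{\xF@} &
$f(\bar t) >^X uv$ if $f(\bar t) >^X u$ and $f(\bar t) >^X v$ \\
\rl{\xFb\lambda} &
$f(\bar t) >^X \lambda y.v$ if $f \in \xFb$ and
$f(\bar t) >^{X \cup \{z\}} v[y/z]$ \\
\rl{\xFb\mathcal{V}} &
$f(\bar t) >^X y$ if $f \in \xFb$ and $y \in X$ \\
\rl{\xFb\beta} &
$f(\bar t) >^X v$ if $f \in \xFb$, some $t_i$ is an abstraction
$\lambda \bar x.u$, $u[\bar x/\bar w] \geq_\tau v$, \\
& \quad and each $w_j$ is in $Y$ or is $g(\bar y)$ with $f \succ_\xF g$
and $\bar y$ in $Y$ \\
\rl{@{\rhd}} &
$tu > v$ if $t >_\tau v$ or $u \geq_\tau v$ \\
\rl{@{=}} &
$tu > t'u'$ if $t = t'$ and $u >_\tau u'$, or if each
$v \in \{t',u'\}$ satisfies \\
& \quad $t >_\tau v$, $u \geq_\tau v$ or $tu > v$ \\
\rl{@\lambda} &
$tu > \lambda y.v$ if $tu > v[y/z]$ \\
\rl{@\xFs} &
$tu > g(\bar v)$ if $g \in \xFs$ and $tu > v_j$ for all $j$ \\
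\rl{\lambda{\rhd}} &
$\lambda x.u > v$ if $u[x/z] \geq_\tau v$ \\
\rl{\lambda{=}} &
$\lambda x.u > v$ if $u[x/z] >_\tau (vz)\nf$ \\
\rl{\lambda{\neq}} &
$\lambda x.u > \lambda y.v$ if $\tau(x) \neq \tau(y)$ and
$\lambda x.u > v[y/z]$ \\
\rl{\lambda\xFs} &
$\lambda x.u > g(\bar v)$ if $g \in \xFs$ and $\lambda x.u > v_j$ for all
$j$
\end{tabular}
\caption{Rules of VCPO. The variable $z$ is fresh, all terms are well
typed, and $Y$ consists of $X$ and those $t_k$ which are variables.}
\label{fig:vcpo}
\end{figure}

Apart from \rl{\xFb\beta}, the rules are generalizations of those of
NCPO, with $\gtrsim$ in place of equality and with the rules for big and
small symbols merged. A term headed by a variable can be weakly greater
than another term, but never strictly greater. In the next three
examples all symbols are big, no position is accessible, and
$\succ_\xT$ is the least admissible order, so all base types are basic.

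\begin{example}
\label{exa:sdu}
Let $\m{inl} : a \to u$ and $\m{inr} : b \to u$ be unary and let
$\m{case} : u \to (a \to d) \to (b \to d) \to d$ be ternary. The rules
for surjective disjoint unions are
\begin{gather*}
\m{case}(\m{inl}(x),F,G) \to F x \qquad
\m{case}(\m{inr}(y),F,G) \to G y \\
\m{case}(z,\lambda x.H\,\m{inl}(x),\lambda y.H\,\m{inr}(y)) \to H z
\end{gather*}
Their termination was proved semantically in \cite{vdP96}; see also
\cite[Example 5]{NM26}. The first two rules follow from \rl{\xF@} and
\rl{\xF{\rhd}}. For the third we add a unary symbol $\m{p} : u \to a$
with $\m{case} \succ_\xF \m{p}$. By \rl{\xFb\beta} with
$w_1 = \m{p}(z)$, it suffices to show
$H\,\m{inl}(\m{p}(z)) \gtrsim H z$. This holds in both variants, since
$\m{inl}(\m{p}(z)) > z$ by \rl{\xF{\rhd}}.
\end{example}

\begin{example}
\label{exa:functional}
Variant S orients the rule of Example~\ref{exa:challenge}. We have
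$\lambda x.\m{c}(F x) > F$ by \rl{\lambda{=}} and \rl{\xF{\rhd}}. Hence
$H\,(\lambda x.\m{c}(F x)) \gtrsim H F$, and \rl{\xF{\rhd}} applies.
\end{example}

\begin{example}
\label{exa:diff}
Versatile terms also occur in patterns. Take the differentiation rule
\[
\m{diff}(\lambda x.\m{sin}\,(F x)) \to
(\lambda x.\m{cos}\,(F x)) \times \m{diff}(F)
\]
from \cite{JR15,NM25}, but give $\m{sin}$ and $\m{cos}$ arity $0$, so
that they can be passed as arguments. The abstraction $s$ on the left is
now versatile, as $F \mapsto \lambda x.x$ shows. In variant S we have
$s >_\tau F$ by \rl{\lambda{=}} and \rl{@{\rhd}}. This gives
$\m{diff}(s) >^X F$ and $\m{diff}(s) > \m{diff}(F)$. With
$\m{diff} \succ_\xF \m{cos},{\times}$, the rules \rl{\xF{\succ}},
\rl{\xFb\lambda}, \rl{\xF@} and \rl{\xFb\mathcal{V}} build the rest of
the right-hand side.
\end{example}

The last example shows that the restriction of \rl{\lambda\xFs} in
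variant S is necessary.

\begin{example}
\label{exa:limits}
Let $\m{f},\m{g} : a \to a$ be small with arities $0$ and $1$, and let
$\m{h} : (a \to a) \to a$ be big and unary. These parameters are allowed
in NCPO. Consider
\[
\m{h}(\lambda y.\m{g}(y)) \to \m{h}(\m{f}) \qquad
\m{h}(\lambda y.\m{f}\,(F y)) \to \m{h}(\lambda y.\m{g}(F y)) \qquad
\m{f}\,x \to \m{g}(x)
\]
NCPO and variant N orient the first rule, using \rl{\lambda\xFs} at equal
types. Variant S orients the second, using \rl{\lambda{=}} and
\rl{@\xFs}. With $F \mapsto \lambda y.y$ these rules give the cycle
$\m{h}(\m{f}) \to \m{h}(\lambda y.\m{g}(y)) \to \m{h}(\m{f})$. So for
these parameters no reduction order contains both NCPO and variant S.
NCPO also orients the third rule, and the first and third rules give the
cycle $\m{h}(\lambda y.\m{f}\,y) \to \m{h}(\lambda y.\m{g}(y)) \to
\m{h}(\lambda y.\m{f}\,y)$ on $\eta$-long forms. So no order containing
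this instance of NCPO is sound for termination in Nipkow's sense.
\end{example}

\section{Correctness Proof}
\label{sec:proof}

We treat both variants together. Let $\Sigma$ extend $\xF$ by symbols
$\m{L}_V,\m{A}_V : V \to V$ of arity $1$ for every function type $V$, and
$\bot_T : T$ of arity $0$ for every type $T$. The new symbols have status
$\m{lex}$. We define a precedence $\succsim$ on $\Sigma$ with four
layers, listed from top to bottom.
\begin{enumerate}
\item
The big symbols, compared by $\succsim_\xF$.
\item
The small symbols, indexed by their result types, and the $\m{L}_V$,
indexed by $V$. Different indices are compared by $\gtrdot$. At equal
indices, small symbols are compared by $\succsim_\xF$. They lie above
$\m{L}_V$ in variant S and below $\m{L}_V$ in variant N.
\item
The $\m{A}_V$, compared by $\gtrdot$ on $V$.
\item
The $\bot_T$, compared by $\gtrdot$ on $T$.
\end{enumerate}
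Its strict part $\succ$ is well-founded.

\emph{Core terms} $p,q$ are simply typed lambda terms \emph{modulo
$\beta\eta$} with the members of $\Sigma$ as curried constants. A list
$\bar e$ \emph{saturates} $p$ if $p\,\bar e$ has base type. We write
$p^\bot$ for $p$ saturated with constants $\bot_T$. A \emph{call} is a
core term $h\,p_1 \cdots p_n$ of base type with $h \in \Sigma$.

\begin{definition}
The relations $c \vdash_\Gamma q$, for calls $c = h\,p_1 \cdots p_n$ and
finite sets $\Gamma$ of core terms, and $p \weak q$ are defined by
simultaneous induction. We omit $\Gamma$ if it is empty. The relation
$\weak$ is the least preorder which is closed under application and
abstraction and contains all pairs $c \vdash q$ of equal type. For $p,q$
of base type, $p \gg_{c,\Gamma} q$ means that $\lev(p) \geq \lev(q)$ and
$p \weak \cdot \vdash_\Delta q$ for some $\Delta$ whose members $w$ have
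$\lev(p)$-negative types and satisfy $c \vdash_\Gamma w$. The rules for
$\vdash_\Gamma$ are:
\begin{enumerate}[(C1)]
\item
$c \vdash_\Gamma q$ if $q \in \Gamma \cup \{p_1,\dots,p_n\}$, or if
$q \in \Sigma$ and $h \succ q$.
\item
$c \vdash_\Gamma p\,q$ if $c \vdash_\Gamma p$ and $c \vdash_\Gamma q$.
\item
$c \vdash_\Gamma \lambda z.q$ if $c \vdash_{\Gamma \cup \{z\}} q$ and $z$
is not free in $c$ or $\Gamma$.
\item
$c \vdash_\Gamma q$ if $c \vdash_\Gamma p$ for some $p$ with $p \weak q$
or $p \gg_{c,\Gamma} q$.
\item
$c \vdash_\Gamma g\,q_1 \cdots q_{\ar(g)}$ if $h \simeq g$,
$c \vdash_\Gamma q_j$ for all $j$, and
\[
(p_1^\bot,\dots,p_{\ar(h)}^\bot)
\mathrel{({\weak},{\gg_{c,\Gamma}})_{\m{stat}(h)}}
(q_1^\bot,\dots,q_{\ar(g)}^\bot).
\]
\item
$c \vdash_\Gamma h\,p_1 \cdots p_{i-1}\,q$ if $\ar(h) < i \leq n$,
$c \vdash_\Gamma q$ and $p_i^\bot \gg_{c,\Gamma} q^\bot$.
\end{enumerate}
Finally, $p \step q$ if $q$ results from the $\eta$-long $\beta$-normal
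form of $p$ by replacing one call $c$ by a term $q'$ of the same type
with $c \vdash q'$.
\end{definition}

We say that $p = h\,\bar p$ \emph{dominates} $q$ if $\tau(p)$ covers
$\tau(q)$ and $p\,\bar e \vdash q$ for all saturating $\bar e$. The next
three lemmas are proved in the appendix.

\begin{lemma}
\label{lem:closure}
The following statements hold.
\begin{enumerate}[(i)]
\item
The relation $\weak$ is closed under substitutions. If
$c \vdash_\Gamma q$ and $\Gamma\theta \subseteq \Gamma'$, then
$c\theta \vdash_{\Gamma'} q\theta$ by a derivation of no greater height.
\item
If $c \vdash_{\Gamma \cup \{w\}} q$ and $c \vdash_\Gamma w$, then
$c \vdash_\Gamma q$.
\item
${\weak} = {\step^*}$.
\item
Let $p = h\,p_1 \cdots p_k$ with $k \geq \ar(h)$. If
$p\,\bar z \vdash q\,\bar z$ for fresh saturating variables $\bar z$,
then $p\,\bar e \vdash q$ for all saturating $\bar e$.
\item
If $c \vdash_\Gamma p$, the head of $c$ is none of the $\bot_T$, and $p$
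dominates $q$, then $c \vdash_\Gamma q$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:wf}
The relation $\step$ is well-founded.
\end{lemma}

Terms are translated to core terms by
\[
\sem{x} = x \qquad \sem{uv} = \sem{u}\,\sem{v} \qquad
\sem{f(t_1,\dots,t_k)} = f\,(W\sem{t_1}) \cdots (W\sem{t_k})
\]
together with the following clauses, in which $\m{L}$ carries the
appropriate index.
\begin{itemize}
\item
In variant N, $\sem{\lambda x.u} = \m{L}\,(\lambda x.\sem{u})$ and
$Wp = p$.
\item
In variant S, $\sem{\lambda x.u} = \lambda x.\sem{u}$. If $p$ has base
type then $Wp = p$, and otherwise $Wp = \m{L}\,(\lambda x.W(p\,x))$ with
$x$ fresh.
\end{itemize}
So variant N marks the abstractions, while variant S marks every
functional argument $t_i$, whatever its shape. The translation commutes
with substitution. Rules (C1) and (C2) give $\m{L}\,p \weak p$ and
$\m{A}\,p \weak p$, and hence $Wp \weak p$. It follows that
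$u \to_{\beta\eta} v$ implies $\sem{u} \weak \sem{v}$. In variant S it
even implies $\sem{u} = \sem{v}$.

\begin{lemma}
\label{lem:subst}
Let $s,t$ be normal terms of equal type and let $\sigma$ be a
substitution. If $s > t$ then
$\sem{s\sigma\nf}\,\bar z \vdash \sem{t\sigma\nf}\,\bar z$ for fresh
saturating variables $\bar z$. If $s \gtrsim t$ then
$\sem{s\sigma\nf} \weak \sem{t\sigma\nf}$.
\end{lemma}

\begin{theorem}
\label{thm:order}
For each variant of VCPO there is a relation $\sqsupset$ such that
$(>_\tau,\sqsupset)$ is a $\beta\eta$-normal higher-order reduction
order.
\end{theorem}

\begin{proof}
Let $s \sqsupset t$ if $\tau(s) \succ_\xT \tau(t)$, or if $s = C[u]$ and
$t = C[v]$ where $(u,v)$ is a $\beta$- or $\eta$-step at the root or a
pair $(\ell\sigma\nf,r\sigma\nf)$ with $\ell >_\tau r$ and
$\tau(\ell) = \tau(r)$. Only well-foundedness needs a proof. As
$\succ_\xT$ is well-founded, it suffices to consider steps which
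preserve the type.

We write $\m{A}\,p$ for $\m{A}_V\,p$ if $p$ has a function type $V$, and
for $p$ otherwise. Define $M(t)$ by the same clauses as $\sem{t}$, except
that $M(uv) = \m{A}\,M(u)\,M(v)$ if $u$ is an abstraction. So
$M(t) = \sem{t}$ for $\beta$-normal $t$. From $\m{A}\,p \weak p$ we get
\begin{equation}
\label{eq:guard}
\m{A}\,M(v)\,M(\bar w) \weak M(v\,\bar w) \qquad\quad
M(u)[x/\m{A}\,M(v)] \weak M(u[x/v])
\end{equation}
The second claim follows by induction on $u$, since a new $\beta$-redex
can only arise where $x$ is applied. We show that $s \sqsupset t$ implies
$M(s) \step^* M(t)$ for $\eta$-steps and $M(s) \step^+ M(t)$ for the
other steps. As $\eta$-steps shrink terms, Lemma~\ref{lem:wf} then
finishes the proof. We use Lemma~\ref{lem:closure}(iii) tacitly.

First let $C = \square\,\bar w$, and let $\bar z$ be fresh variables
saturating $M(s)$.
\begin{itemize}
\item
If $u = \lambda x.v\,x$ is an $\eta$-redex then $M(u) \weak M(v)$, so
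$M(s) \weak M(t)$ by \eqref{eq:guard}.
\item
Let $u = (\lambda x.u_1)\,u_2$ and $V = \tau(\lambda x.u_1)$. The call
$M(s)\,\bar z$ has head $\m{A}_V$ and arguments $M(\lambda x.u_1)$,
$M(u_2)$, $M(\bar w)$ and $\bar z$. We have
$M(\lambda x.u_1) \weak \lambda x.M(u_1)$ and
$V \gtrdot \tau(u_1),\tau(u_2)$. Hence (C1), (C2) and (C4) give
\[
M(s)\,\bar z \vdash
\m{A}\,\bigl(M(u_1)[x/\m{A}\,M(u_2)]\bigr)\,M(\bar w)\,\bar z
\]
and \eqref{eq:guard} yields $M(s) \step^+ M(t)$.
\item
Let $(u,v) = (\ell\sigma\nf,r\sigma\nf)$. Lemma~\ref{lem:subst} gives
$M(u)\,\bar y \vdash M(v)\,\bar y$ for fresh $\bar y$, so
$M(u) \step M(v)$. This settles the case of empty $\bar w$. Suppose
$\bar w$ is nonempty. If $u$ is an abstraction then
$M(s) \step \m{A}\,M(v)\,M(\bar w)$. Otherwise $u$ is symbol-headed,
because $M(u)\,\bar y$ is a call. Then Lemma~\ref{lem:closure}(iv) gives
$M(s)\,\bar z \vdash M(v)$, and
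$M(s)\,\bar z \vdash \m{A}\,M(v)\,M(\bar w)\,\bar z$ follows as $\m{A}$
lies below $\xF$. In both cases we conclude with \eqref{eq:guard}.
\end{itemize}
Every context has the form $C'[\square\,\bar w]$ where the hole of $C'$
is not applied. Since $\m{A}$ guards all $\beta$-redexes, $M(C'[\cdot])$
is built from $M(\cdot)$ by abstracting, applying $W$, and placing the
result in an argument position of a variable or constant. These
operations preserve $\step^+$ and $\step^*$. \qed
\end{proof}

\begin{theorem}
\label{thm:long}
Let $\xR$ and $\xR'$ be HRSs in Nipkow's sense. Suppose that, in variant
S, $\ell\nf >_\tau^+ r\nf$ for all rules of $\xR$ and
$\ell\nf \gtrsim r\nf$ for all rules of $\xR'$. Then every rewrite
sequence of $\xR \cup \xR'$ has only finitely many $\xR$-steps. In
particular, $\xR$ terminates.
\end{theorem}

\begin{proof}
All terms in a chain $\ell\nf >_\tau^+ r\nf$ have the same type, and the
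translation is invariant under $\beta\eta$. So Lemma~\ref{lem:subst}
gives $\sem{\ell\sigma\lnf} \step^+ \sem{r\sigma\lnf}$ for the rules of
$\xR$, and the same with $\step^*$ for those of $\xR'$. As in the last
paragraph of the previous proof, this carries over to $\beta$-normal
contexts. Lemma~\ref{lem:wf} applies. \qed
\end{proof}

\section{Comparison with NCPO}
\label{sec:compare}

By NCPO we mean the relation $>_\tau$ of \cite[Definition 9]{NM25}.

\begin{theorem}
\label{thm:compare}
The following statements hold.
\begin{enumerate}[(i)]
\item
Variant N contains NCPO with the same parameters.
\item
Variant S contains every NCPO comparison whose derivation does not use
\rl{\lambda\xFs} at equal types. If all small symbols have base result
types, it contains variant N and hence NCPO.
\item
For no parameters does the transitive closure of NCPO orient the system
of Example~\ref{exa:sdu}, \ref{exa:functional} or~\ref{exa:diff}, even
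over a larger signature.
\end{enumerate}
\end{theorem}

\begin{proof}
In an NCPO derivation of $s >_\tau t$, every comparison whose left term
is not an $f(\bar t)$ with $f \in \xFb$ has $X = \varnothing$ and weakly
decreasing types. Indeed, the rules for big symbols pass to another left
term only through a typed comparison with empty $X$. The other rules do
not enlarge $X$. Their untyped premises occur in \rl{@{\rhd}},
\rl{@{=}}, \rl{@\lambda}, \rl{\lambda{=}} and \rl{\lambda{\neq}}, and
these inherit the type condition by admissibility. So the variable rules
for such left terms are never used. The premise $t \geq v$ of
\rl{@{\rhd}} is strict because the types differ. The premise of NCPO's
rule \rl{\lambda{\rhd}\eta} is strict because its left term is not an
$\eta$-redex, so this rule is a case of our \rl{\lambda{=}}. Every other
step is an instance of the corresponding rule in Fig.~\ref{fig:vcpo}.
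This proves (i) and the first half of (ii). If small symbols have base
result types, the restriction of variant S is void.

For (iii), fix a variable $K$ and a set $P$ of versatile terms. In
Example~\ref{exa:sdu} let $K = H$ and let $P$ consist of all
$H\,\m{inl}(x)$ and $H\,\m{inr}(y)$ with variables $x,y$. In
Example~\ref{exa:functional} let $K = H$ and
$P = \{H\,(\lambda x.\m{c}(F x))\}$. In Example~\ref{exa:diff} let
$K = F$ and $P = \{\lambda x.\m{sin}\,(F x)\}$. Call a term \emph{sealed}
if every free occurrence of $K$ lies in a subterm from $P$. If $s$ is
sealed, $K \notin X$ and $s >^X t$ in NCPO, then $t$ is sealed. This
follows by induction on the derivation. On the left only nonversatile
terms are decomposed, so the parts are sealed. On the right, sealed terms
and variables from $X$ are combined into sealed terms. In
\rl{\lambda{\rhd}\eta}, the term $vz$ is sealed and not in $P$, so $v$ is
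sealed. Each of the three systems has a rule whose left-hand side is
sealed and whose right-hand side is not. \qed
\end{proof}

The implementation in \cite{NM25} relies on a sufficient criterion for
nonversatility. The next result shows that the exact test is infeasible,
so removing it also makes the order cheaper to decide.

\begin{theorem}
\label{thm:complexity}
Let two normal terms and a finite signature with its parameters be given
as input, and let $\succ_\xT$ be decidable in polynomial time. Then
variant S can be decided in polynomial space. Deciding NCPO is not
elementary, already for the least admissible order.
\end{theorem}

\begin{proof}
For a comparison $s >^X t$ consider the number of abstractions in $s$,
the number of function symbols in $s$, the size of $s$ and the size of
$t$. This tuple decreases lexicographically from the conclusion of a
rule to each strict comparison in its premises, including those inside
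$\gtrsim$. Its entries stay polynomially bounded along a branch.
Rule \rl{\xFb\beta} replaces each occurrence of a bound variable at most
once, and by a term without bound variables. Each use of $\rhd_@^Y$
consumes a function symbol. The right term grows only in
\rl{\lambda{=}}, which consumes an abstraction. So the rules describe an
alternating polynomial-time procedure.

For the lower bound we use Statman's theorem \cite{S79,M92}: it is not
elementary to decide whether a closed pure term $B : a \to a \to a$
normalizes to $\lambda xy.x$. Let $\m{e} : a$ be a small constant. In
$B\,x\,\m{e}$, replace every application $uv$ with $\tau(u) = T_i$ by
$F_i\,u\,v$, using one variable $F_i : T_i \to T_i$ for each of the
occurring function types $T_1,\dots,T_k$. The result is $\beta$-normal.
Let $t$ be its $\eta$-normal form and let
\[
s = \lambda x.\lambda y_1 \dots y_k.\,
\m{c}\;t\,(F_1 y_1) \cdots (F_k y_k)
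\]
where $\m{c}$ is a big symbol of arity $0$ and the body has type $a$. A
substitution can turn the outer abstraction into an $\eta$-redex only if
all $\lambda y_i$ disappear by $\eta$-reduction. This forces every $F_i$
to become the identity, and then $t$ becomes $(B\,x\,\m{e})\nf$. So $s$
is versatile exactly if $B\nf = \lambda xy.x$. By \rl{\lambda\xFs},
$s >_\tau \m{e}$ holds in NCPO exactly if $s$ is nonversatile. \qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We extended NCPO to an order which looks inside versatile terms and
proved it correct by a computability argument modulo $\beta\eta$. The
nonversatility test for abstractions turned out to be needed for one
reason only, the use of \rl{\lambda\xFs} at equal types. If this case is
kept, we obtain a proper extension of NCPO. If it is dropped, the test
disappears, arguments of all types can be compared below free variables,
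and one order serves both conventions for $\eta$.

We have not implemented VCPO, and we do not claim that it subsumes
NHORPO with neutralization or the order of \cite{NM25b}. An SMT encoding
would allow an experimental comparison with these. The weak relation in
Theorem~\ref{thm:long} is also a natural starting point for the use of
VCPO with dependency pairs.

\appendix

\section{Remaining Proofs}

\begin{proof}[of Lemma~\ref{lem:closure}]
\begin{enumerate}[(i)]
\item
We use simultaneous induction on derivations, renaming bound variables
away from $\theta$ and $\Gamma'$. Every rule is preserved, because an
instance of a call is a call with the same head and
$(p^\bot)\theta = (p\theta)^\bot$.
\item
Replace each use of (C1) for $w$ by the given derivation, enlarging its
set $\Gamma$ by (i).
\item
This is a standard argument for HRSs, cf.~\cite{MN98}. Clearly
${\step^*} \subseteq {\weak}$, and $\step^*$ is closed under abstraction.
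For closure under application we show that $p \step^* p'$ and
$q \step^* q'$ imply $p[x/q] \step^* p'[x/q']$, by induction on
$\tau(x)$. Applying $q$ to saturating arguments substitutes them for
variables of smaller types. So the induction hypothesis gives
\[
q\,\bar e \step^* q'\,\bar e' \quad\text{and}\quad
q'\,\bar e \step^* q'\,\bar e' \qquad
\text{if $\bar e \step^* \bar e'$ componentwise.}
\]
Now $p[x/q] \step^* p[x/q']$ follows by induction on the long normal
form of $p$, using the first property when the head is $x$. Moreover,
$p \step p'$ implies $p[x/q'] \step^* p'[x/q']$, by induction on the
position of the step. Here we use (i) at the root and the second
property below the head $x$.
\item
By (i) we may assume that $\bar z$ is fresh for $\bar e$. By induction,
$p\,\bar z \vdash_\Gamma q'$ implies
$p\,\bar e \vdash_{\Gamma \cup \{\bar z\}} q'$. Indeed, (C5) inspects
only $p_1,\dots,p_{\ar(h)}$. Rule (C6) cannot be used with $i > k$, since
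by (iii) a term headed by a variable has no call as a $\weak$-reduct.
So $p\,\bar e \vdash_{\{\bar z\}} q\,\bar z$, and (C3) applies.
\item
Let $\bar z$ be fresh variables saturating $q$, let
$\Gamma' = \Gamma \cup \{\bar z\}$, and let $\Delta$ consist of those
$z_j$ whose type is $\lev(p)$-negative. As $\tau(p)$ covers $\tau(q)$, we
can saturate $p$ by a list $\bar e$ which consists of all the other
$z_j$ and of constants $\bot_T$. Then $c \vdash_{\Gamma'} p\,\bar e$ and
$p\,\bar e \vdash_\Delta q\,\bar z$. Hence
$p\,\bar e \gg_{c,\Gamma'} q\,\bar z$, and (C4) and (C3) give
$c \vdash_\Gamma q$. \qed
\end{enumerate}
\end{proof}

\begin{proof}[of Lemma~\ref{lem:wf}]
We define the \emph{computable} core terms of base type by induction on
the level $\alpha$. A term of function type is computable if it maps
computable terms to computable terms. Let $S$ be a set of terms whose
types are base types of level $\alpha$. For types with no base type of
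higher level, define \emph{$S$-computable} in the same way, using $S$ at
level $\alpha$ and the computable terms at lower levels. This notion is
monotone in $S$ at $\alpha$-positive types and antitone at
$\alpha$-negative types.

Let $\Phi(S)$ be the set of terms $p$ of base type and level $\alpha$
with the following property. Whenever $p \weak \cdot \vdash_\Delta q$,
where $q$ has base type and level at most $\alpha$ and $\Delta$ consists
of $S$-computable terms of $\alpha$-negative types, the term $q$ is
$S$-computable. The operator $\Phi$ is monotone, and its least fixed
point defines computability at level $\alpha$. This fixed point is the
union of the stages $S_\gamma = \Phi(\bigcup_{\delta < \gamma} S_\delta)$.
For a computable $p$ let $\|p\| = (\alpha,\gamma)$ with $\gamma$ least
such that $p \in S_\gamma$. We compare these pairs lexicographically.
\begin{enumerate}[(P1)]
\item
If $p$ is computable and $p \weak q$, then $q$ is computable. At base
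types, $\|p\| \geq \|q\|$.
\item
If $p$ is computable and $p \weak \cdot \vdash_\Delta q$, where $q$ has
base type, $\lev(p) \geq \lev(q)$ and $\Delta$ consists of computable
terms of $\lev(p)$-negative types, then $q$ is computable and
$\|p\| > \|q\|$.
\item
A term $p$ of base type is computable if all terms $q$ as in (P2) are.
\end{enumerate}
Here (P1) holds because each $\Phi(S)$ is closed under $\weak$, and (P3)
is the fixed point property. For (P2) let $\|p\| = (\alpha,\gamma)$ and
$S = \bigcup_{\delta < \gamma} S_\delta$. By antitonicity the members of
$\Delta$ are $S$-computable. So $q$ lies in $S$ or is computable of lower
level. Variables are computable by (P3) and
Lemma~\ref{lem:closure}(iii).

We show by induction on the precedence that all constants are
computable. Fix an equivalence class, and say that a call
$c = h\,p_1 \cdots p_n$ is \emph{good} if $h$ is in this class and all
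$p_i$ are computable. The constants $\bot_T$ which saturate the $p_i$ lie
below $h$, also if $h$ is itself of this form. So the $p_i^\bot$ are
computable. We order good calls by comparing
$\|p_1^\bot\|,\dots,\|p_{\ar(h)}^\bot\|$ according to the status. In case
of a tie, calls with the same head are compared lexicographically by the
remaining $\|p_i^\bot\|$. This order is well-founded. We prove along it
that every good call $c$ satisfies
\begin{equation}
\text{if $c \vdash_\Gamma q$ and all members of $\Gamma$ are computable,
then so is $q$.}
\tag{$*$}
\end{equation}

First observe that a good call $c$ is computable if $(*)$ holds for all
good calls of smaller or equal measure. Indeed, let
$c \weak p \vdash_\Delta q$ be as in (P2). The sequence $c \step^* p$
begins with zero or more steps in the arguments. By (P1) they lead to a
good call $c'$ of no greater measure. Either $c' = p$, and $q$ is
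computable by $(*)$. Or $c' \vdash q' \weak p$ for some $q'$, which is
computable by $(*)$, and then $q$ is computable by (P2). So (P3) applies.

In proving $(*)$ for $c$ we may thus assume that all smaller good calls
are computable. We use an inner induction on the height of
$c \vdash_\Gamma q$. Cases (C1) and (C2) are immediate. In case (C3), for
computable $w$ we have $c \vdash_{\Gamma \cup \{w\}} q[z/w]$ with smaller
height by Lemma~\ref{lem:closure}(i). In the remaining cases, the members
of each set $\Delta$ used in $\gg_{c,\Gamma}$ are computable by the inner
hypothesis. So (C4) follows from (P1) and (P2). In (C5) and (C6) the new
arguments are computable. By (P1) and (P2), saturating the derived term
with any computable terms gives a smaller good call. This proves $(*)$.

So all constants and variables are computable. By structural induction,
every core term is computable under every computable substitution. In
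particular, $\|p\|$ is defined for all $p$ of base type.

Let $\theta$ replace each free variable by the constant $\bot_T$ of its
type. We claim that $p \step q$ implies
$(p\theta)^\bot \vdash (q\theta)^\bot$, which by (P2) completes the
proof. We use induction on the position of the step. At the root,
Lemma~\ref{lem:closure}(i) applies. Below an abstraction we use
$((\lambda x.p)\theta)^\bot = (p\theta)^\bot$. Otherwise
$p = \xi\,p_1 \cdots p_n$ with a variable or constant $\xi$, and the step
is $p_i \step q_i$. Then $p\theta$ is a call. We have
$p_i\theta \weak q_i\theta$, so $p\theta \vdash q_i\theta$, and
$(p_i\theta)^\bot \vdash (q_i\theta)^\bot$ by the induction hypothesis.
Now (C5) or (C6), followed by (C2), gives $p\theta \vdash q\theta$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:subst}]
Fix $\sigma$. Bound and fresh variables, including those in $X$, are
chosen away from $\sigma$. For any term $t$, normal or not, let
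$\lo{t} = \sem{t\sigma\nf}$ and $\up{t} = W\lo{t}$. For rigid $s$ let
$\hat s = \lo{s}$ if $s$ is symbol-headed, and $\hat s = \up{s}$ if $s$
is an abstraction. All calls in this proof have their head in the first
two layers of the precedence.

A call $c$ \emph{wraps} $T$ if $c \vdash_\Gamma p$ implies
$c \vdash_\Gamma Wp$ for all $\Gamma$ and all $p$ of type $T$. In variant
N this is always true. In variant S it follows from (C1)--(C3) if the
head of $c$ is big, or small with a result type $R \geqdot T$, or
$\m{L}_V$ with $V \gtrdot T$. We record five facts.
\begin{enumerate}[(F1)]
\item
$\up{t} \weak \lo{t}$, \ $\lo{u}\lo{v} \weak \lo{uv}$ \ and \
$\lo{f(\bar t)\,\bar u} = f\,\up{\bar t}\,\lo{\bar u}$.
\item
If $t$ has a function type $V$, then
$\m{L}_V\,(\lambda z.\up{tz}) \weak \up{t}$, with equality if $t$ is a
rigid abstraction. In variant S, equality holds by the definition of
$W$. In variant N the left-hand side is
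$\sem{\lambda z.((tz)\sigma\nf)}$. The term in brackets normalizes to
$t\sigma\nf$, and equals it if $t$ is a nonversatile abstraction.
\item
Let $c = \hat s\,\bar e$ be a call. If $s = f(\bar t)\,\bar u$, then
$c \vdash \up{v}$ for each $v$ among $\bar t,\bar u$, by (F1) and because
$c$ wraps the types of $\bar u$. If $s = \lambda x.u$, then
$c \vdash_{\{z\}} \up{u[x/z]}$ by (F2).
\item
If $c \vdash_{\{z\}} q$ and $z$ is not free in $c$ or $q$, then
$c \vdash q$. Substitute $\bot_{\tau(z)}$ for $z$ and use
Lemma~\ref{lem:closure}(i,ii).
\item
If $s \rhd_{\m{a}} v$ or $s \rhd_{\m{b}} v$, then $\hat s$ dominates
$\up{v}$. The type condition follows from Lemma~\ref{lem:covers}. We
prove $\hat s\,\bar e \vdash \up{v}$ by induction on $s$. Let $u$ be the
argument or body of $s$ which contains $v$. By (F3) we obtain $\up{u}$.
If $u \neq v$ then $\up{u} \weak \hat u$, and $\hat u$ dominates
$\up{v}$, so Lemma~\ref{lem:closure}(v) gives $\up{v}$. A variable
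introduced by (F3) does not occur in $v$ and is removed by (F4).
\end{enumerate}
We prove the following claims by simultaneous induction on derivations.
The lemma consists of (b) and (c).
\begin{enumerate}[(a)]
\item
If $s >^X t$, then $\hat s\,\bar e \vdash_X \up{t}$ for all saturating
$\bar e$.
\item
If $s > t$ and $\tau(s) = \tau(t)$, then
$\lo{s}\,\bar z \vdash \lo{t}\,\bar z$, and hence $\lo{s} \weak \lo{t}$.
\item
If $s \gtrsim t$, then $\lo{s} \weak \lo{t}$, and hence
$\up{s} \weak \up{t}$.
\end{enumerate}
For a premise $u >_\tau v$, claim (a) and Lemma~\ref{lem:covers} show
that $\hat u$ dominates $\up{v}$. Since $\up{u} \weak \hat u$, the
induction hypothesis and Lemma~\ref{lem:closure}(v) have two
consequences.
\begin{itemize}
\item[(T)]
For a premise $u \geq_\tau v$, $c \vdash_\Gamma \up{u}$ implies
$c \vdash_\Gamma \up{v}$.
\item[(D)]
For a premise $u >_\tau v$, we have $\lev(u) \geq \lev(v)$ and
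$\up{u}^\bot \weak \hat u^\bot \vdash \up{v}^\bot$.
\end{itemize}

\noindent\emph{Claim (a).}
Let $c = \hat s\,\bar e$. If $s$ is symbol-headed then $c$ wraps the type
of the right term, so it suffices to derive its image under
$\lo{\cdot}$. We go through the rules, using the letters of
Fig.~\ref{fig:vcpo}.
\begin{itemize}
\item[\rl{\xF{\rhd}}]
Use (F3), then (F5) with Lemma~\ref{lem:closure}(v), and then (T).
\item[\rl{\xF{\succ}}]
We have $f \succ g$. For big $f$ this is clear. For small $f$, the symbol
$g$ is small and its result type is equal or $\succ_\xT$-smaller. The
induction hypothesis gives $c \vdash_X \up{u_j}$ for all $j$, so
$c \vdash_X g\,\up{\bar u} = \lo{g(\bar u)}$.
\item[\rl{\xF{=}}]
Again $c \vdash_X \up{u_j}$ for all $j$. If $f$ is small and the result
types differ, then $f \succ g$ and we conclude as before. Otherwise
$f \simeq g$ and we apply (C5). Weak comparisons of arguments are covered
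by (c), and those by $>_\tau$ are covered by (D). It remains to consider
$t_i \rhd_@^Y u\,\bar x \geq_\tau u_j$ with $t_i \rhd_{\m{a}} u$. Let
$\Delta$ consist of the terms $\lo{x_k}$. As $x_k \in Y$, we have
$c \vdash_X \lo{x_k}$. By (F5), the call $\up{t_i}$ dominates $\up{u}$.
So the types in $\Delta$ are $\lev(t_i)$-negative, and
$\up{t_i} \vdash_\Delta \lo{u\,\bar x} = \up{u\,\bar x}$ by (F1). Now (T)
gives $\up{t_i} \vdash_\Delta \up{u_j}$. Since
$\tau(t_i) \succeq_\xT \tau(u_j)$, we obtain
$\up{t_i} \gg_{c,X} \up{u_j}^\bot$.
\item[\rl{\xF@}]
Use the induction hypothesis, (C2) and (F1).
\item[\rl{\xFb\lambda}]
The induction hypothesis and (C3) give
$c \vdash_X \lambda z.\up{v[y/z]}$. As $f$ lies above every $\m{L}_V$,
(F2) applies.
\item[\rl{\xFb\mathcal{V}}]
We have $\lo{y} = y \in X$.
\item[\rl{\xFb\beta}]
We have $c \vdash_X \lo{y}$ for $y \in Y$, and $c$ wraps all types. So
$c \vdash_X \lo{w_j}$ for all $j$. By (F1),
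$c \vdash_X \lo{t_i\,\bar w} = \lo{u[\bar x/\bar w]}$. Hence
$c \vdash_X \up{u[\bar x/\bar w]}$, and (T) applies.
\item[\rl{@{\rhd}}]
Here $c = \hat t\,\lo{u}\,\bar e$. If $t >_\tau v$, the induction
hypothesis applies to this same call. If $u \geq_\tau v$, use (F3) and
(T).
\item[\rl{@{=}}]
In the first alternative, (b) gives $\lo{u} \weak \lo{u'}$ and
$\lo{u}^\bot \vdash \lo{u'}^\bot$. So (C4) and (C6) yield
$c \vdash \lo{t}\lo{u'}$. In the second alternative we obtain
$c \vdash \up{t'}$ and $c \vdash \up{u'}$ as in \rl{@{\rhd}} or from the
induction hypothesis. We conclude with (F1).
\item[\rl{@\lambda}]
The head of $c$ is big, or its result type is $\succ_\xT$-greater than
$\tau(tu)$. So it lies above all symbols of the second layer with an
index $V \preceq_\xT \tau(tu)$. We argue as in \rl{\xFb\lambda}.
\item[\rl{@\xFs}]
For the same reason the head of $c$ lies above $g$. We argue as in
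\rl{\xF{\succ}}.
\end{itemize}
In the remaining cases $s = \lambda x.u$ has some type $V$, and
$\hat s = \m{L}_V\,(\lambda z.\up{u[x/z]})$.
\begin{itemize}
\item[\rl{\lambda{\rhd}}]
Use (F3), (T) and (F4).
\item[\rl{\lambda{=}}]
By (F3), (T) and (C3) we have $c \vdash \lambda z.\up{vz}$. We derive
$c \vdash \m{L}_{\tau(v)}\,(\lambda z.\up{vz})$ and conclude with (F2).
If $V \succ_\xT \tau(v)$, we use the precedence. If $V = \tau(v)$, we use
(C5). Its strict comparison results from (D) by substituting
$\bot_{\tau(z)}$ for $z$.
\item[\rl{\lambda{\neq}}]
The types differ, so $V \succ_\xT \tau(\lambda y.v)$. We argue as in
\rl{\xFb\lambda}.
\item[\rl{\lambda\xFs}]
Let $R \preceq_\xT V$ be the result type of $g$. In variant N we have
$\m{L}_V \succ g$ even if $R = V$. In variant S we have $V \succ_\xT R$.
So in both variants $\m{L}_V \succ g$ and $c$ wraps $R$. The induction
hypothesis gives $c \vdash g\,\up{\bar v}$, and hence
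$c \vdash \up{g(\bar v)}$.
\end{itemize}

\noindent\emph{Claim (b).}
If $s$ is symbol-headed or we are in variant N, then $\hat s = \lo{s}$.
So (a) and (F1) give $\lo{s}\,\bar z \vdash \lo{t}$, and we apply
$\lo{t}$ to the arguments $\bar z$ of this call. Otherwise
$s = \lambda x.u$ in variant S. As the types are equal, the last rule is
\rl{\lambda{=}}, and its premise compares terms of equal type. We have
$\lo{s}\,z = \lo{u[x/z]}$ and $\lo{t}\,z = \lo{tz}$, so the induction
hypothesis applies.

\smallskip
\noindent\emph{Claim (c).}
By (b), $\lo{u_i} \weak \lo{v_i}$ for each replaced subterm $u_i$ and its
replacement $v_i$. In variant S we have $\lo{s} = \sem{s\sigma}$ and
$\lo{t} = \sem{t\sigma}$. The translation is compositional and $\weak$ is
closed under all contexts, which gives the claim. In variant N we can
write $s = w[\bar y/\bar u]$ and $t = w[\bar y/\bar v]$ with fresh
variables $\bar y$ of base type. Substituting normal terms of base type
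in a normal term, without capture, creates no $\beta$- or $\eta$-redex.
Therefore
$\lo{s} = \lo{w}[\bar y/\lo{\bar u}] \weak
\lo{w}[\bar y/\lo{\bar v}] = \lo{t}$. \qed
\end{proof}

\end{document}
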